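# Two-Sided Delay Constrained Scheduling without FIFO: Exact Energy Minimization and One Schedule for All Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under two-sided delay constraints, each packet has an arrival time, an earliest departure time and a deadline. For $M$ equal-size packets sent first-in, first-out (FIFO), Gursoy and Mitra found one offline schedule that minimizes every strictly convex, decreasing, positive energy cost. They left arbitrary transmission orders open. We solve that problem for equal-size packets sent offline and without interruption over one link, with any convex, non-increasing, non-negative cost $w$ of the transmission duration. The minimum energy over all orders can be smaller than the FIFO minimum by an unbounded factor, and we compute it exactly in $O(M^{11})$ operations. The optimal schedule now depends on $w$. Nevertheless, one schedule, computed in $O(M^3)$ operations without knowing $w$, satisfies $\sum_i w(\tau_i)\le 2\sum_i w(\tau_i^*/2)$ for every such $w$ and all feasible durations $\boldsymbol\tau^*$. No schedule chosen independently of $w$ can guarantee a leading factor below 2.

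## I. Introduction

A transmitter saves energy by sending slowly, and delay requirements limit how slow it can be. Offline optima for this trade-off are known for a common deadline [2], for individual deadlines [3], and for general service curves [4]. Gursoy and Mitra [1] added a *post-transmission* constraint, which forbids a packet from departing too early because it would expire at the receiver before it is needed.

Their main result [1, Theorem 1] has two parts: the two-sided problem can be solved exactly in polynomial time, and the solution is the same for all costs. Both parts assume FIFO service. With the order fixed, the problem is a convex resource allocation problem with nested bounds, for which faster algorithms are also known [5], [6]. Those algorithms do not choose the order, and [1] leaves that choice as future work.

Arbitrary orders have been studied without post-transmission constraints. The preemptive problem is solved in [7], [8]. Without preemption, it is strongly NP-hard for unequal sizes [9]. For equal sizes and $w(\tau)=\tau^{1-\alpha}$, Bampis et al. [10] obtain a $2^\alpha$-approximation by comparison with the preemptive optimum. Huang and Ott [11] and Angel et al. [12] give exact dynamic programs for that case. The bound stated in [12], for a throughput version, is $O(M^{21})$ on one processor.

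Post-transmission constraints obstruct both approaches. First, whether a packet may use an interval now depends on both endpoints of the interval, so packets have no fixed release order. Second, the preemptive optimum is no longer a useful lower bound. Suppose two packets arrive at time 0 and must depart in $[1-\varepsilon,1]$. With preemption each gets half a time unit, and without it one of them gets at most $\varepsilon$.

For equal-size packets on one link, with convex, non-increasing, non-negative costs, our contributions are as follows.

1. We minimize energy exactly over all transmission orders in polynomial time (Theorem 1). The FIFO problem of [1] is a special case.
2. We construct one schedule that is within a factor 2 in duration and a factor 2 in energy of every feasible schedule, for all costs at once (Theorem 2).
3. We show that the energy factor 2 cannot be lowered, however large the duration factor is allowed to be (Theorem 3).

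Section II gives the model, and Section III relates it to FIFO scheduling. Section IV presents the exact algorithm and Section V the cost-independent one. Section VI concludes. The proofs of Theorems 1 and 2 are completed in the appendices.

## II. System Model

A link carries $M$ packets of equal size. Packet $i$ arrives at time $t_i$, and all data are known in advance.

**Delay Constraints:** As in [1], packet $i$ must depart within $T_{\mathrm{pre},i}$ of its arrival, and at most $T_{\mathrm{post},i}$ before a reference time $t_R$. Write
$$u_i=t_i+T_{\mathrm{pre},i},\qquad \ell_i=\max\{t_i,\;t_R-T_{\mathrm{post},i}\}.$$
The deadlines $u_i$ are finite and include any requirement to deliver by $t_R$. We number the packets so that $u_1\le\dots\le u_M$.

A *feasible schedule* gives each packet a *slot* $\sigma_i=[s_i,c_i]$. The slots have disjoint interiors and satisfy
$$t_i\le s_i<c_i,\qquad \ell_i\le c_i\le u_i. \tag{1}$$
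Any order is allowed, and so is idling. The duration of packet $i$ is $\tau_i=c_i-s_i$.

**The Cost:** A *cost* is a convex, non-increasing function $w:(0,\infty)\to[0,\infty)$. The energy of a schedule is $\sum_i w(\tau_i)$. This class contains the costs of [1].

**Feasibility:** Two slots cannot end at the same instant, so the following conditions are necessary:
$$t_i<u_i\ \text{ and }\ \ell_i\le u_i\ \text{ for all } i;\qquad \text{no } i\ne j \text{ satisfy } \ell_i=u_i=\ell_j=u_j. \tag{2}$$
We assume (2) throughout. Section V shows that it is also sufficient, by an argument independent of Section IV.

Running times count arithmetic operations, comparisons and evaluations of $w$. We write $\lambda$ for length (Lebesgue measure), $|J|$ for cardinality, and $z_+=\max\{z,0\}$.

## III. FIFO Scheduling and Its Limits

We first show that our problem contains that of [1]. For slots $\sigma=[s,c]$ and $\sigma'=[s',c']$, write $\sigma\prec\sigma'$ if $c\le s'$. The packets *ready* for $\sigma$ are
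$$R(\sigma)=\{i:\ t_i\le s,\ \ell_i\le c\}.$$
The ready sets of two overlapping slots can be incomparable. However, $\sigma\prec\sigma'$ implies $R(\sigma)\subseteq R(\sigma')$, and this is enough for the classical earliest-deadline exchange.

**Lemma 1.** *The packets of a feasible schedule can be feasibly reassigned to its slots so that, for all $i<k$,*
$$\sigma_i\prec\sigma_k\iff i\in R(\sigma_k). \tag{3}$$

*Proof.* Among the feasible assignments to these slots, take one with $(c_1,\dots,c_M)$ lexicographically smallest. If $\sigma_i\prec\sigma_k$, then $i\in R(\sigma_i)\subseteq R(\sigma_k)$.

Conversely, suppose $i\in R(\sigma_k)$ and $\sigma_k\prec\sigma_i$. Then both packets are ready for both slots, and $c_k<c_i\le u_i\le u_k$. Exchanging them is feasible and makes the vector lexicographically smaller, a contradiction. ∎

Given a FIFO instance, number its packets by arrival. Replace $\ell_i$ by $\max_{j\le i}\ell_j$ and $u_i$ by $\min_{j\ge i}u_j$. This preserves the set of feasible FIFO schedules and makes $t_i$, $\ell_i$ and $u_i$ all non-decreasing in $i$. Now $i\in R(\sigma_k)$ whenever $i<k$, so Lemma 1 turns any feasible schedule into a FIFO schedule of equal energy. The FIFO problem is therefore a special case of ours.

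In general, the order matters even when all deadlines are equal.

*Example 1.* For $K\ge1$, let
$$t_1=0,\qquad t_2=\ell_2=K,\qquad \ell_1=K+2-1/K,\qquad u_1=u_2=K+2.$$

- If packet 1 goes first, then $\tau_2\le1/K$. The durations $(K+2-1/K,\;1/K)$ are feasible.
- If packet 2 goes first, then $\tau_1+\tau_2\le2$. The durations $(1,1)$ are feasible.

For $w(\tau)=1/\tau$, every FIFO schedule costs more than $K$, while the reverse order can cost 2.

## IV. Energy-Optimal Scheduling in Arbitrary Order

Our algorithm uses the equally spaced candidate times of [11], [12] and a recursion on deadlines in the style of Baptiste [13]. We add two things. Subproblems are bounded by whole slots and their ready sets, which handles post-transmission constraints. A pivot rule then discards most of these subproblems.

### A. Definitions

**Definition 1 (Block).** An *event* is one of the numbers $t_i,\ell_i,u_i$. A *block* $b=(x,y,m)$ consists of events $x<y$ and an integer $1\le m\le M$. Its slots $b_1\prec\dots\prec b_m$ divide $[x,y]$ into equal parts.

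There are $O(M^3)$ blocks and $O(M^4)$ block slots. Slots of different blocks are treated as distinct even when they coincide as intervals. We add sentinels $\bot$ and $\top$, which precede and follow every slot, with $R(\bot)=\emptyset$ and $R(\top)=\{1,\dots,M\}$. Put $R_k(\sigma)=R(\sigma)\cap\{1,\dots,k\}$.

**Definition 2 (Pivot).** The *$k$-pivot* of a block $b$ is the slot $b_j$ whose index is the smallest minimizer of $|R_k(b_j)|-j$.

**Definition 3 (State).** A *state* is a triple $(k,\sigma,\sigma')$, where $0\le k\le M$ and $\sigma\prec\sigma'$ are block slots or sentinels. Its packet set is
$$J_k(\sigma,\sigma')=R_k(\sigma')\setminus R_k(\sigma).$$
The state is *retained* if $\sigma=\bot$, or $\sigma$ and $\sigma'$ belong to the same block, or $\sigma$ is the $k$-pivot of its block.

### B. Optimal Offline Scheduling

**Algorithm 1** (Minimum energy over all orders).

1. List all blocks and their pivots. Treat $F_k(\sigma,\sigma')$ as $\infty$ on states that are not retained.
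2. Set $F_0(\sigma,\sigma')=0$ on retained states.
3. For $k=1,\dots,M$, process each retained state $(k,\sigma,\sigma')$. If $k\notin J_k(\sigma,\sigma')$, set $F_k(\sigma,\sigma')=F_{k-1}(\sigma,\sigma')$. Otherwise set
$$F_k(\sigma,\sigma')=\min_\eta\big\{F_{k-1}(\sigma,\eta)+w(\lambda(\eta))+F_{k-1}(\eta,\sigma')\big\}. \tag{4}$$
Here $\eta$ ranges over block slots that satisfy $\sigma\prec\eta\prec\sigma'$ and meet (1) for packet $k$. An empty minimum is $\infty$.
4. Return the schedule found by tracing the minimizers back from $F_M(\bot,\top)$.

### C. Optimality of Algorithm 1

The next lemma is the two-sided counterpart of [12, Lemma 3].

**Lemma 2.** *For every cost, there is an optimal schedule whose slots form a union of complete blocks.*

*Proof.* Take any feasible schedule and let $\delta>0$ be its shortest duration. The feasible schedules with all durations at least $\delta$ form a compact set. Minimize the energy on this set, and break ties by minimizing $\sum_i1/\tau_i$.

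Let $z$ be a slot endpoint of the minimizer that is not an event. No arrival or delay constraint is tight at $z$. If only one slot has endpoint $z$, we can lengthen it slightly. If two slots of different lengths meet at $z$, we can move $z$ slightly into the longer one. Either change keeps all durations at least $\delta$, does not increase the energy, and strictly decreases $\sum_i1/\tau_i$.

Hence two slots of equal length meet at every such $z$, so the minimizer is a union of complete blocks. Thus every feasible schedule is matched or improved by a union of complete blocks. There are finitely many such schedules, so one of them is optimal. ∎

Fix a schedule given by Lemma 2, with its packets assigned as in Lemma 1. List $\bot$, the slots $\sigma_{k+1},\dots,\sigma_M$, and $\top$ in time order. Call two consecutive members of this list *$k$-adjacent*.

**Lemma 3.** *If $\sigma\prec\sigma'$ are $k$-adjacent, then $J_k(\sigma,\sigma')$ is exactly the set of packets sent between them, and $(k,\sigma,\sigma')$ is retained.*

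*Proof.* By (3), $R_k(\sigma)$ is the set of packets $i\le k$ sent before $\sigma$, and likewise for $\sigma'$. This gives the first claim.

For the second claim, we may assume that $\sigma=b_j$ and that $\sigma'$ is not in $b$. Then all later slots of $b$ carry packets of index at most $k$, while $b_j$ does not. Let $n(h)$ count the packets $i\le k$ sent in $b_h$ or earlier. We have $|R_k(b_h)|\ge n(h)$, with equality at $h=j$. Also,
$$n(h)=n(j)+h-j\quad(h>j),\qquad n(h)\ge n(j)-(j-h-1)\quad(h<j).$$
Therefore $|R_k(b_h)|-h\ge|R_k(b_j)|-j$ for all $h$, with strict inequality for $h<j$. So $b_j$ is the $k$-pivot. ∎

**Theorem 1.** *For every instance satisfying (2) and every cost, Algorithm 1 returns a minimum-energy schedule over all transmission orders. It uses $O(M^{11})$ operations, including $O(M^3)$ evaluations of $w$.*

*Proof.* Optimality is proved in Appendix A, and the operations are counted below. ∎

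**Computational Complexity:** The cost is evaluated once per block, and all pivots are found in $O(M^5)$ operations. For each $k$ there are $O(M^3)$ pivots, and hence $O(M^3\cdot M^4)$ retained states. A term of (4) is finite only if $(k-1,\eta,\sigma')$ is retained. So $\eta$ need only range over the $O(M^3)$ pivots for $k-1$ and the at most $M$ slots in the block of $\sigma'$. The total is $O(M\cdot M^7\cdot M^3)$.

## V. Scheduling without Knowledge of the Cost

We now turn to the second part of the theorem in [1], its independence of $w$. Our algorithm raises a common duration $q$ for all unscheduled packets and fixes a batch of them when it runs short of room. This outline follows the critical-interval method of [7], and the forbidden regions are in the spirit of [14]. Room is measured by a Hall-type condition on departure times. Related selection problems and conditions appear in [15], [16].

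### A. Definitions

The algorithm keeps a set $A$ of unscheduled packets and a list of fixed batches. A fixed batch $V$ has a common duration $p_V$, and its departures lie in an interval $[x_V,y_V]$. For $q>0$ and nonempty $J\subseteq A$, define
$$e_i(q)=\max\{\ell_i,\,t_i+q\},\qquad D_i(q)=[e_i(q),u_i],$$
$$H_J(q)=\Big[\min_{i\in J}e_i(q),\ \max_{i\in J}u_i\Big],\qquad \Phi(q)=\bigcup_{V\text{ fixed}}(x_V-p_V,\ y_V+q).$$
A slot of length $q$ ending in $D_i(q)$ satisfies (1) for packet $i$. If it ends outside the open set $\Phi(q)$, it overlaps no fixed slot.

**Definition 4 (Safe level).** A level $q>0$ is *safe* if

- (a) $D_i(q)\setminus\Phi(q)\ne\emptyset$ for every $i\in A$, and
- (b) $\lambda\big(H_J(q)\setminus\Phi(q)\big)\ge2q(|J|-1)$ for every nonempty $J\subseteq A$.

Both conditions become stricter as $q$ grows. Both are preserved under increasing limits: (a) because the sets are nested and compact, and (b) by continuity. Also, (a) forces $q\le u_i-t_i$. So if $A\neq\emptyset$ and some level is safe, there is a largest safe level $p$.

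**Definition 5 (Critical batch).** At the largest safe level $p$, a set $V\subseteq A$ is *critical* if either

- $|V|\ge2$ and (b) holds with equality for $V$, or
- $V=\{i\}$ and $D_i(q)\setminus\Phi(q)=\emptyset$ for all $q>p$.

A critical batch exists, since otherwise a slightly larger level would be safe. In both cases,
$$\lambda\big(H_V(p)\setminus\Phi(p)\big)=2p(|V|-1). \tag{5}$$
For a singleton, this follows from the continuity of $\lambda(D_i(q)\setminus\Phi(q))$ in $q$.

### B. A Cost-Independent Schedule

**Algorithm 2.** Start with $A=\{1,\dots,M\}$ and no fixed batches. While $A\ne\emptyset$:

1. Find the largest safe level $p$ and a critical batch $V$.
2. Process the packets $i\in V$ in deadline order. Let $c_i$ be the earliest point of $D_i(p)\setminus\Phi(p)$ at distance at least $p$ from all departures already chosen in $V$. Give packet $i$ the slot $[c_i-p,c_i]$.
3. Fix $V$ with $p_V=p$ and $[x_V,y_V]=H_V(p)$, and remove $V$ from $A$.

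*Example 2.* Let $(t_i,\ell_i,u_i)$ be $(4,4,5)$, $(0,8,8)$ and $(0,0,20)$. Packet 1 is fixed in $[4,5]$ at level 1. The forbidden interval $(4,5+q)$ reaches time 8 at level 3, which fixes packet 2 in $[5,8]$. Packet 3 then receives $[8,20]$ at level 12.

Initially, all sufficiently small levels are safe. Indeed, $\Phi$ is empty and $e_i(q)\le\ell_i+q$, while (2) gives both (a) for small $q$ and $\max_Ju_i>\min_J\ell_i$ whenever $|J|\ge2$. The next two lemmas show that the algorithm can always continue.

**Lemma 4.** *Step 2 finds a departure time for every packet of $V$.*

*Proof.* We omit the argument $p$. Suppose packet $k$ is the first to fail. Let $G$ be the closed set of points outside $\Phi$ that are at distance at least $p$ from all departures chosen so far in $V$. Let $z$ be the largest point of $G\cap(-\infty,u_k]$. The failure means that $z<e_k$.

Let $Q$ be the set of already placed packets of $V$ with $c_i>z$. Each $i\in Q$ has $e_i>z$, since otherwise $z$ would have been an earlier choice for $i$. Each also has $u_i\le u_k$. Hence $H:=H_{Q\cup\{k\}}\subseteq(z,u_k]$.

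No point of $H$ lies in $G$, and every chosen departure that is at most $z$ is at most $z-p$. Therefore
$$H\setminus\Phi\ \subseteq\ \bigcup_{i\in Q}(c_i-p,\ c_i+p).$$
The left side is compact, and it is nonempty by (a). A compact subset of a nonempty bounded open set has strictly smaller measure than that set. So $\lambda(H\setminus\Phi)<2p|Q|$, which contradicts (b) for $Q\cup\{k\}$. ∎

**Lemma 5.** *After Step 3, the level $p$ is still safe.*

*Proof.* Let $\Phi$ be the forbidden set at level $p$ before Step 3. That step adds $Z=(x_V-p,\,y_V+p)$ to it. By (5),
$$\lambda(Z\setminus\Phi)\le2p|V|. \tag{6}$$
Take a nonempty $J\subseteq A\setminus V$. We show that $H_J\setminus(\Phi\cup Z)$ is nonempty and has measure at least $2p(|J|-1)$. This gives (b), and for singletons it gives (a).

If $H_J$ misses $Z$, nothing has changed. Otherwise $H_J\cup Z$ is an interval, so it contains $H_{J\cup V}$. The compact set $X=H_{J\cup V}\setminus\Phi$ then satisfies
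$$X\setminus Z\subseteq H_J\setminus(\Phi\cup Z),\qquad \lambda(X)\ge2p(|J|+|V|-1).$$
Subtracting (6) gives $\lambda(X\setminus Z)\ge2p(|J|-1)$.

If $X\setminus Z$ were empty, compactness would give $X\subseteq[x_V-p+\delta,\;y_V+p-\delta]$ for some $0<\delta<p$. Then (5) would give $\lambda(X)<2p|V|$, contradicting the lower bound on $\lambda(X)$. ∎

So Algorithm 2 produces a feasible schedule in at most $M$ iterations, and its levels are non-decreasing.

### C. The Guarantee and Its Tightness

**Theorem 2.** *For every instance satisfying (2), Algorithm 2 computes a feasible schedule in $O(M^3)$ operations. For every cost $w$ and every feasible schedule with durations $\boldsymbol\tau^*$, in any order, its durations $\boldsymbol\tau$ satisfy*
$$\sum_{i=1}^M w(\tau_i)\ \le\ 2\sum_{i=1}^M w(\tau_i^*/2). \tag{7}$$

*Proof.* Feasibility follows from Lemmas 4 and 5. Inequality (7) is proved in Appendix B, and the operations are counted at the end of this section. ∎

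Inequality (7) has a physical reading. Suppose each packet has $B$ bits and sending at rate $r$ takes power $P(r)$, where $P\ge0$ is convex and $P(0)=0$. Then $w(\tau)=\tau P(B/\tau)$, and $2w(\tau/2)=\tau P(2B/\tau)$. So, for every such $P$, the schedule uses no more energy than the optimum for packets twice as large.

For $w(\tau)=\tau^{1-\alpha}$ with $\alpha>1$, the approximation ratio is $2^\alpha$. This is the ratio that [10] obtains without post-transmission constraints.

**Theorem 3.** *For every $0<C<2$ and every $\rho\ge1$, there is a feasible two-packet instance on which no feasible schedule satisfies*
$$\sum_iw(\tau_i)\le C\sum_iw(\tau_i^*/\rho)$$
*for all feasible $\boldsymbol\tau^*$ and all strictly convex, decreasing, positive $w$.*

*Proof.* Use Example 1 with $K$ large.

If the schedule sends packet 1 first, take $w(\tau)=1/\tau$ and $\boldsymbol\tau^*=(1,1)$. The left side exceeds $K$, and the right side is $2C\rho$.

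If it sends packet 2 first, take $w(\tau)=\sqrt K/(\tau+\sqrt K)$ and $\boldsymbol\tau^*=(K+2-1/K,\;1/K)$. By convexity, the left side is at least $2\sqrt K/(1+\sqrt K)$, which tends to 2. The right side is at most $C(1+\rho/\sqrt K)$, which tends to $C$.

For large $K$, the inequality fails in both cases. ∎

With $B=1$, these two costs come from the convex power functions $r^2$ and $\sqrt K\,r^2/(1+\sqrt K\,r)$. Taking $C=\rho$ therefore shows that "twice as large" above cannot be replaced by any smaller factor.

**Computational Complexity:** We show that one iteration of Algorithm 2 takes $O(M^2)$ operations.

A given level $q$ can be tested in $O(M\log M)$ operations. Condition (a) is checked by sorting endpoints. For (b), let $\mu(t)=\int_0^t\mathbf 1[z\notin\Phi(q)]\,dz$. Give each $i\in A$ a job of length $2q$, with release time $\mu(e_i(q))$ and deadline $\mu(u_i)+2q$. Condition (b) says that every set of these jobs has total length at most its latest deadline minus its earliest release. This is equivalent to preemptive feasibility on one machine, which earliest-deadline-first scheduling decides [17].

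Call $q>0$ a *breakpoint* if one of the moving points $t_i+q$ or $y_V+q$ equals one of the stationary points $\ell_j$, $u_j$ or $x_{V'}-p_{V'}$. There are $O(M^2)$ breakpoints. Binary search with linear-time median selection finds the largest safe breakpoint $q_0$ and the next breakpoint $q_1$ in $O(M^2)$ operations. If no breakpoint is safe, take $q_0=0$.

Each $u_i-t_i$ is a breakpoint. So if $q_1$ does not exist, then $p=q_0$ and every singleton is critical. Otherwise the order of all endpoints is constant on $(q_0,q_1)$, and there are two cases.

- If (a) fails there for a packet $i$, then $p=q_0$ and $\{i\}$ is critical.
- Otherwise it suffices to impose (b) on the $O(M^2)$ sets $J=\{i\in A:e_i\ge e_j,\ u_i\le u_k\}$ with $j,k\in J$ and $|J|\ge2$. Each slack is a decreasing linear function on $[q_0,q_1]$, and prefix sums give all the coefficients in $O(M^2)$ operations. The smallest root is $p$, and its set is critical.

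Finally, Step 2 takes $O(M)$ operations per packet using sorted lists.

## VI. Conclusions

For equal-size packets on one link, removing FIFO from the two-sided problem of [1] preserves exact polynomial-time solvability. Independence of the cost is lost, but one schedule always does at least as well as the optimum for packets of twice the size, and no smaller size factor suffices.

The exponent in Theorem 1 is large, and we do not claim that it is best possible. We also do not know whether $\tau_i^*/2$ in (7) can be improved while the leading factor stays at 2. Online and multi-hop versions are not addressed here.

## Appendix A: Proof of Theorem 1

*Claim 1: A finite value $F_k(\sigma,\sigma')$ is the energy of a feasible schedule of $J_k(\sigma,\sigma')$ lying between $\sigma$ and $\sigma'$.*

We use induction on $k$. The cases $k=0$ and $k\notin J_k(\sigma,\sigma')$ are immediate. Otherwise let $\eta$ attain the minimum in (4). Since $R(\sigma)\subseteq R(\eta)\subseteq R(\sigma')$, we have the disjoint union
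$$J_k(\sigma,\sigma')=J_{k-1}(\sigma,\eta)\ \cup\ \{k\}\ \cup\ J_{k-1}(\eta,\sigma').$$
The two schedules given by induction lie on opposite sides of $\eta$, and $\eta$ is a valid slot for packet $k$. Together they form the required schedule.

*Claim 2: If $\sigma\prec\sigma'$ are $k$-adjacent in the optimal schedule fixed in Section IV-C, then $F_k(\sigma,\sigma')$ is at most the energy that schedule spends between them.*

We again use induction on $k$. The state is retained by Lemma 3, which settles $k=0$.

Let $k\ge1$. If $k\notin J_k(\sigma,\sigma')$, then packet $k$ is not sent between the two slots. They are then $(k-1)$-adjacent, and induction applies. Otherwise $\sigma\prec\sigma_k\prec\sigma'$, and both $(\sigma,\sigma_k)$ and $(\sigma_k,\sigma')$ are $(k-1)$-adjacent. Taking $\eta=\sigma_k$ in (4) proves the claim.

The sentinels are $M$-adjacent, and $J_M(\bot,\top)$ contains every packet. By the two claims, $F_M(\bot,\top)$ is the minimum energy, and the traced schedule attains it. ∎

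## Appendix B: Proof of Theorem 2

The idea is that the packets fixed by level $\theta$ are confined to a region of small measure. Every competing schedule must fit the final parts of their transmissions into that region.

Let $V_1,V_2,\dots$ be the batches, with levels $p_1\le p_2\le\cdots$ and intervals $[x_j,y_j]$. Call $V_j$ *full* if $V_j=\{i\}$ and $p_j=u_i-t_i$. In that case $x_j=y_j=u_i$. For $\theta\ge p_j$, define
$$U_j(\theta)=\begin{cases}[x_j-p_j-\theta,\ y_j]&\text{if }V_j\text{ is full},\\ [x_j-2\theta,\ y_j]&\text{otherwise.}\end{cases}$$
These intervals grow with $\theta$. In both cases,
$$U_j(p_j)=[x_j-2p_j,\ y_j],\qquad U_j(\theta)\supseteq[x_j-p_j-\theta,\ y_j]. \tag{8}$$

*Claim 1: If $V_r=\{i\}$ is not full, then $U_r(p_r)$ meets $U_j(p_r)$ for some $j<r$.*

Since $p_r<u_i-t_i$, we have $u_i\in D_i(q)$ for $q$ slightly above $p_r$. By criticality, $u_i\in\Phi(q)$ for all such $q$, where $\Phi$ is formed from the earlier batches. There are finitely many batches, so some $j<r$ satisfies
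$$x_j-p_j<u_i\le y_j+p_r.$$
By (8), the point $u_i-p_r$ lies in $U_j(p_r)$. It also lies in $U_r(p_r)$, because $x_r\le u_i=y_r$.

*Claim 2: For every $r$ and every $\theta\ge p_r$,*
$$\lambda\Big(\bigcup_{j\le r}U_j(\theta)\Big)\ \le\sum_{i\in V_1\cup\dots\cup V_r}(\theta+\tau_i). \tag{9}$$

We use induction on $r$, starting from the empty union.

First let $\theta=p_r$, and let $Z$ and $\Phi$ be as in the proof of Lemma 5 for iteration $r$. By (8), $U_r(p_r)$ is the closure of $Z$ shifted left by $p_r$, and the earlier intervals cover $\Phi$ shifted left by $p_r$. So adding $U_r(p_r)$ increases the measure of the union by at most $\lambda(Z\setminus\Phi)$. By (6), this is at most
$$2p_r|V_r|=\sum_{i\in V_r}(p_r+\tau_i).$$
With the induction hypothesis at $\theta=p_r$, this proves (9) at $\theta=p_r$.

Now increase $\theta$ from $p_r$ by $\delta>0$. Consider a connected component of $\bigcup_{j\le r}U_j(p_r)$. The right endpoints of its intervals stay fixed, and the left endpoints move by at most $2\delta$. So their union gains at most $2\delta$ in measure.

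If the batches of the component contain only one packet in total, then by Claim 1 the component is the interval of a single full batch. It then gains only $\delta$. Thus every component gains at most $\delta$ per packet. The right side of (9) gains exactly $\delta$ per packet, which proves the claim.

*Claim 3: For every feasible $\boldsymbol\tau^*$ and every $\theta>0$,*
$$\sum_{i=1}^M(\theta-\tau_i)_+\ \le\ \sum_{i=1}^M(2\theta-\tau_i^*)_+. \tag{10}$$

Let $L=\{i:\tau_i\le\theta\}$. If $L$ is empty, there is nothing to prove. Otherwise $L=V_1\cup\dots\cup V_r$ for some $r$ with $p_r\le\theta$.

For $i\in V_j$ with $j\le r$, take the last $\min\{\tau_i^*,2\theta\}$ time units of its slot in the competing schedule. This interval ends by $u_i\le y_j$ and starts no earlier than $\max\{t_i,\ \ell_i-2\theta\}$. It lies in $U_j(\theta)$ in both cases:

- If $V_j$ is full, then $t_i=x_j-p_j$.
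- Otherwise, $x_j-2\theta\le\max\{\ell_i,\ t_i+p_j\}-2\theta\le\max\{\ell_i-2\theta,\ t_i\}$.

These intervals have disjoint interiors, so (9) gives
$$\sum_{i\in L}\min\{\tau_i^*,2\theta\}\le\sum_{i\in L}(\theta+\tau_i).$$
Subtracting each side from $2\theta|L|$ yields $\sum_{i\in L}(2\theta-\tau_i^*)_+\ge\sum_{i\in L}(\theta-\tau_i)$, which implies (10).

The last step is the standard passage from such inequalities to convex functions in majorization theory [18]. Let $z_1<\dots<z_n$ be the distinct values among all $\tau_i$ and $\tau_i^*/2$. The piecewise linear interpolant of $w$ at these points is convex and non-increasing. Hence there are $\gamma_h\ge0$ with
$$w(z)=w(z_n)+\sum_{h=1}^n\gamma_h(z_h-z)_+\qquad\text{for } z\in\{z_1,\dots,z_n\}.$$
Applying (10) with $\theta=z_h$, and using $w(z_n)\ge0$, we obtain
$$\sum_iw(\tau_i)\ \le\ Mw(z_n)+2\sum_h\gamma_h\sum_i\big(z_h-\tau_i^*/2\big)_+\ \le\ 2\sum_iw(\tau_i^*/2).\qquad∎$$
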